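\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,epigraph}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbf{Z}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Pseudorandomness and the computational power\\of forgetting in conformal testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\epigraph{It's a poor sort of memory that only works backwards.}
{Lewis Carroll, ``Through the Looking-Glass'', 1871}

\begin{abstract}
  Over a finite horizon $N$, the final value of a conformal test martingale
  can be matched by martingales that forget nothing, one for each IID distribution.
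  We ask how much computation this takes on an alphabet of size $m\le N$.
  If one-way functions secure against circuits exist,
  then for every $\epsilon>0$ and a suitable $m$
  a polynomial-time conformal test martingale reaches $2^N$
  on efficiently generated data
  on which no polynomial-time family of such martingales guarantees more than $2^{N^\epsilon}$.
  On the other hand, when $m=O(\log N)$,
  polynomial time suffices to preserve the growth rate
  of any efficient conformal test martingale to any fixed accuracy.
  Assuming exponentially hard pseudorandom generators, this threshold is exact.
  Under the same assumption, the worst-case loss for $\log N\ll m\ll N/\log N$
  is $(1+o(1))\log(m/\log N)$ bits per observation,
  and on a large fixed alphabet the time needed to lose only a polynomial factor
  is $N^{\Theta(m)}$.
\end{abstract}

\section{Introduction}

A conformal test martingale gambles against the IID model
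while looking only at conformal p-values, so it forgets a part of the data.
An element-wise test forgets nothing:
it runs a separate martingale against each IID distribution and reports the smallest capital.
\citet[Proposition~6.1 and the discussion after it]{Vovk:2023} showed that,
at a fixed horizon, the second method can always catch up with the first.
He pointed out that this result takes no account of the complexity of the new martingales,
and asked for explicit expressions for them.

This paper determines how far that proposition can be made efficient.
The answer depends on the size $m$ of the observation space as compared with the horizon $N$.
The following table gives the loss of log capital, for the worst efficient conformal test martingale,
as a function of the time allowed to the element-wise test.
The upper bounds are unconditional, and their running times omit a factor $N^{O(1)}$.
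The lower bounds assume exponentially hard pseudorandom generators.
\begin{center}
\begin{tabular}{lll}
  \hline
  alphabet & time & loss in bits\\
  \hline
  $m$ fixed & $N^{m}$ & $O(\log N)$\\
  $m$ fixed and large & $N^{cm}$, $c>0$ small & at least $N^{3/4}$\\
  $m=O(\log N)$ & polynomial & at most $\epsilon N$, any fixed $\epsilon>0$\\
  $\log N\ll m\ll N/\log N$ & polynomial & $(1+o(1))N\log(m/\log N)$\\
  \hline
\end{tabular}
\end{center}
In the last row the whole growth rate is lost:
the conformal test martingale grows faster than any exponential,
and every polynomial-time element-wise test stays below $2^{o(N)}$.
For $m=\lceil N^a\rceil$, $0<a<1$, such a separation needs only one-way functions,
and it implies the existence of infinitely-often one-way functions.

Section~\ref{sec:history} discusses earlier work, and Sect.~\ref{sec:setting} gives the definitions.
Section~\ref{sec:lower} constructs two examples in which forgetting saves computation.
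Section~\ref{sec:upper} gives a general way of doing without forgetting.
Section~\ref{sec:tradeoff} shows that the examples and the algorithm match,
and Sect.~\ref{sec:conclusion} lists open questions.

\section{From existence to efficiency}
\label{sec:history}

Conformal test martingales were introduced by \citet{VNG:2003};
see \citet[Part~III]{VGS:2022} for a full account.
The main competing method for finite alphabets \citep{RRLK:2022}
divides the probability given to the data by a sequential forecaster by the maximum IID likelihood.
It is an element-wise test, and an instance of universal inference \citep{WRB:2020}.

Several results say that little evidence is lost on returning to the natural filtration.
The backward averaging used by \citet{Vovk:2023} is developed for general tests by \citet{KvM:2025},
whose Remark~4 suggests approximating it by Monte Carlo methods.
\citet{CR:2026} turn any test martingale in a reduced filtration into a natural e-process,
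losing a factor that is polylogarithmic in the capital.
That e-process is easy to compute,
and it is dominated by an element-wise test \citep{RRLK:2020}.
These results do not bound the complexity of the martingales involved.
Under our assumptions, the martingales dominating the e-process of Choe and Ramdas can all be intractable.

The closest work on complexity comes from the theory of resource-bounded randomness.
\citet{HL:2006} showed that polynomial-time martingales succeed on many more infinite sequences
when they need only be fair given their own past values.
\citet{NPSS:2024} proved that one-way functions separate polynomial-time gambling
from polynomial-time Kolmogorov complexity,
and that such a separation on samplable data implies infinitely-often one-way functions.
It is also known that the output of a generator followed by its seed
is easy to recognize but hard to predict;
this is the idea of next-block pseudoentropy \citep{HRV:2013,VZ:2012}.

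We use this idea, but it does not settle our question.
Those separations hold for binary data,
on which efficient conformal test martingales turn out to have only a polynomial advantage
(Theorem~\ref{thm:upper}).
A conformal gambler cannot look up what has been forgotten,
since the conformity measure sees the data only through the counts of the letters.
Our bounds measure how much use can be made of this small memory.

\begin{remark}
  The data in our examples reveal a chain of keys in reverse order.
  This device goes back to \citet{Lamport:1981}
  and is known in cryptography as key regression \citep{FKK:2006}.
\end{remark}

\section{Two ways of gambling and their complexity}
\label{sec:setting}

We observe $z_1,\dots,z_N$ in an alphabet $\Z$ of size $m$, where $2\le m\le N$.
The null hypothesis consists of the measures $P_\theta:=\theta^N$,
with $\theta$ ranging over all probability measures on $\Z$.
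The \emph{bag} $\sigma_n$ is the vector of counts $\sigma_n(z):=|\{i\le n: z_i=z\}|$.
We write $\log$ for the binary logarithm.

In asymptotic statements all objects depend on $N\to\infty$,
and ``with high probability'' means with probability $1-O(1/N)$.
A polynomial-time algorithm runs in time $N^{O(1)}$.
It is given $N$ and a fixed number of integer parameters bounded by $N$, such as $m$.
A randomized algorithm may also draw uniform random integers $\lfloor K\upsilon\rfloor$,
where $K$ is an integer it has computed and $\upsilon$ is uniform on $[0,1)$.
An \emph{efficient alternative} is a probability measure $Q$ on $\Z^N$
that can be sampled in polynomial time.

\subsection{Conformal testing}

A \emph{conformity measure} is a real function $A(\sigma,z)$ of a bag and a letter.
Let $\lambda_n$ be the number of $i\le n$ with $A(\sigma_n,z_i)<A(\sigma_n,z_n)$,
and let $\mu_n$ be the number with equality.
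The conformal p-values are
\[
  p_n:=(\lambda_n+\tau_n\mu_n)/n,
\]
where the $\tau_n$ are uniform on $[0,1)$ and independent of each other and of the data.
Under every $P_\theta$ the p-values are independent and uniform.
A \emph{conformal test martingale} is
\[
  S_n:=\prod_{i=1}^n f_i(p_i\mid p_1,\dots,p_{i-1}),
\]
where the \emph{betting functions} $f_i$ are measurable
and are probability densities on $[0,1)$ in their first argument.

We call $S$ \emph{efficient} if $A$ is integer-valued,
the $f_i$ are rational-valued and depend only on the first $D=N^{O(1)}$ binary digits of each argument,
and $A$, $f_i$, and the first $D$ digits of a draw from $f_i$ can be computed in polynomial time.

Our examples have a very simple form, which we call \emph{plain}.
Given a bag, the conformity measure \emph{flags} some letters;
it equals $0$ on them and $1$ on the others.
The betting function $f_n$ is the uniform density on $[0,\alpha_n)$,
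for a dyadic rational $\alpha_n\in(0,1]$ fixed in advance.
If $z_n$ is flagged and the flagged letters make up at most a fraction $\alpha_n$ of $\sigma_n$,
then $S_n=S_{n-1}/\alpha_n$ for every value of $\tau_n$.

\subsection{Element-wise testing}

An \emph{element-wise test} is $\tilde S_n:=\inf_\theta\tilde S^\theta_n$,
where each $\tilde S^\theta$ is a nonnegative supermartingale with initial value 1
under $P_\theta$ in the natural filtration.
(Allowing supermartingales gives no extra capital, since each is dominated by a test martingale.)
A \emph{forecaster} maps $z_1,\dots,z_{n-1}$ to a probability measure $\phi_n$ on $\Z$.
It defines the \emph{simple} element-wise test
\begin{equation}\label{eq:simple}
  \tilde S^\theta_n:=\prod_{i=1}^n\frac{\phi_i(z_i)}{\theta(z_i)},
  \qquad
  \tilde S_n=\frac{\phi_1(z_1)\cdots\phi_n(z_n)}{\max_\theta\theta(z_1)\cdots\theta(z_n)}.
\end{equation}

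An element-wise test has \emph{complexity} at most $T$ if the following holds
for every $n\le N$ and every $\theta$ that is uniform on a subset of $\Z$:
some Boolean circuit of size at most $T$ maps each sequence of $n$ letters from that subset
to an integer within 1 of $\log(1+\tilde S^\theta_n)$.
This asks very little, which makes the lower bounds stronger.
The upper bounds will give explicit forecasters.

An element-wise test may be randomized.
It then depends on random numbers that are independent of the data and may include the $\tau_n$,
and the definitions above must hold for each fixed value of these numbers.
We are interested in the \emph{gap}
\[
  \Gamma:=\log S_N-\log\tilde S_N.
\]

\subsection{Pseudorandom generators}

Let $G_0:\{0,1\}^k\to\{0,1\}^{k+1}$, $k=1,2,\dots$, be computable in time polynomial in $k$.
Its \emph{hardness} $H(k)$ is the largest integer $H$ such that,
for each circuit of size at most $H$,
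the probabilities of accepting $G_0(s)$ for a uniform $s$ and of accepting a uniform string
differ by at most $1/H$.
We use one of two assumptions.
\begin{itemize}
\item[(P)] For some $G_0$, $H(k)$ grows faster than every polynomial.
\item[(E)] For some $G_0$ and $\gamma>0$, $H(k)\ge2^{\gamma k}$ for all large $k$.
\end{itemize}
Assumption (P) is equivalent to the existence of one-way functions
secure against polynomial-size circuits \citep{HILL:1999}.
Assumption (E) holds if some one-way permutation is exponentially hard for circuits \citep{GL:1989}.

\section{Computational need for forgetting}
\label{sec:lower}

A natural martingale gains by predicting the next observation from the previous ones.
A conformal test martingale gains when the last observation can be picked out of the bag.
We therefore look for a process that is hard to run forwards and easy to run backwards.
Throughout this section $N$ is sufficiently large.

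\subsection{Running a generator backwards}

Regard $G_0$ as updating a $k$-bit state and emitting one bit.
Let $G(s)\in\{0,1\}^k\times\{0,1\}^\ell$ consist of the state
and the emitted bits after $\ell$ updates from $s$.
Given a block length $W\le N$, set $J:=\lfloor N/W\rfloor$,
choose $s_{J+1}\in\{0,1\}^k$ uniformly, and define
\[
  y_j=(s_j,x_j):=G(s_{j+1}),\qquad j=J,J-1,\dots,1.
\]
The \emph{key} $s_j$ determines $y_1,\dots,y_{j-1}$.

Both of our alternatives $Q$ have the following form.
Let $\theta$ be uniform on a set of $m'$ letters.
The data begin with the $J$ blocks $w_1(y_1),\dots,w_J(y_J)$, each a word of length $W$ in these letters.
The maps $w_j$ are computed by a fixed polynomial-time algorithm, and
\begin{equation}\label{eq:injective}
  \text{$x\mapsto w_j(s,x)$ is injective for all $j$ and $s$}.
\end{equation}
The last $N-JW$ observations are drawn independently from $\theta$.
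Notice that \eqref{eq:injective} implies $J\ell\le N\log m\le N^2$.

Call a key length $k\le N$ \emph{safe} for $T\ge1$ if $H(k)\ge TN^C$.
Here $C\ge4$ is a large constant,
which depends only on the running times of $G_0$ and of the fixed algorithms in this section.
For a safe $k$ and every $j$:
\begin{itemize}
\item[($*$)]
  the circuits of size $2T+N^{O(1)}$ used below distinguish $(s_j,x_j,\dots,x_J)$
  from a uniform string with advantage at most $N^{-2}$.
\end{itemize}
This is the usual hybrid argument \citep{BM:1984,Yao:1982}.
The string is the result of $h\le N^2$ updates.
In the $i$th hybrid, the first $i$ emitted bits and the state after them are uniform,
and the remaining $h-i$ updates are genuine.
A circuit distinguishing two adjacent hybrids gives a distinguisher for $G_0$ with $N^{O(1)}$ more gates.
So the total advantage is at most $h/H(k)\le N^{-2}$.

The next lemma says that a natural gambler of bounded complexity has to pay for almost all of the bits $x_j$,
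although the key of the following block determines them.

\begin{lemma}\label{lem:natural}
  If $k$ is safe for $T$, every element-wise test of complexity at most $T$ satisfies
  \[
    \log\tilde S_N\le J\,(W\log m'-\ell+4\log N)
  \]
  with probability at least $1-3/N$ under $Q$.
\end{lemma}

\begin{proof}
  Fix the random numbers used by the test.
  The process $Y_n:=(1+\tilde S^\theta_n)/2$ is a positive $P_\theta$-supermartingale with $Y_0=1$.
  Set
  \[
    \Delta_j:=\log Y_{jW}-\log Y_{(j-1)W}.
  \]
  We regard $\Delta_j$ as a function of an arbitrary $y_j=(s,x)\in\{0,1\}^{k+\ell}$,
  the earlier blocks being generated from $s$.
  A circuit of size $2T+N^{O(1)}$ computes an integer $\hat\Delta_j$ within 2 of it.

  For a fixed $s$, the first $j-1$ blocks are fixed and the words $w_j(s,x)$ are distinct.
  The supermartingale inequality therefore gives $\sum_x2^{\Delta_j(s,x)}\le(m')^W$.
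  Put $\eta:=W\log m'-\ell+2\log N$.
  By Markov's inequality, $\Delta_j>\eta$ has probability at most $N^{-2}$ when $y_j$ is uniform,
  and so has the smaller event $\hat\Delta_j>\eta+2$.
  By ($*$), the latter event has $Q$-probability at most $2N^{-2}$.
  Hence, with $Q$-probability at least $1-2/N$, we have $\Delta_j\le\eta+4$ for all $j$.

  The remaining observations come from $\theta$,
  so $Y_N\le NY_{JW}$ with probability at least $1-1/N$.
  When both events occur,
  \[
    \log\tilde S_N\le1+\log Y_N\le J(\eta+4)+\log N+1\le J(\eta+2\log N).
    \qedhere
  \]
\end{proof}

\subsection{An example for large alphabets}

In the first example a few letters store the latest key in the parities of their counts.
The key lets the conformity measure delete all but the most recent observations from the bag.

\begin{proposition}\label{prop:large}
  Let $d$ be the largest power of 2 with $2d\le m$.
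  Suppose that the integers $k$ and $L$ satisfy $4\log N\le k\le L\le d/4$ and that $k$ is safe for $T$.
  There are an efficient plain conformal test martingale $S$ and an efficient alternative $Q$,
  not depending on $T$,
  such that for every element-wise test of complexity at most $T$,
  with probability at least $1-4/N$ under $Q$,
  \begin{align}
    \log S_N&\ge N\Bigl(1-\frac kL-\frac{13d\ln N}{N}\Bigr)\log\frac{d}{4L},
    \label{eq:large-S}\\
    \log\tilde S_N&\le\frac{4Nk}{L}\log\frac dk.
    \label{eq:large-tilde}
  \end{align}
\end{proposition}

Before proving the proposition, let us see what it gives under the weaker of our two assumptions.

\begin{theorem}\label{thm:owf}
  Assume \textup{(P)}. Let $a,\epsilon\in(0,1)$ and $m=\lceil N^a\rceil$.
  For each of the following statements there are an efficient conformal test martingale $S$
  and an efficient alternative under which the statement holds with high probability,
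  for every element-wise test of polynomial complexity:
  \begin{itemize}
  \item[\textup{(a)}] $S_N\ge2^N$ and $\log\tilde S_N\le N^{1-a+\epsilon}$;
  \item[\textup{(b)}] $S_N\ge m^{(1-\epsilon)N}$ and $\log\tilde S_N\le o(N)$.
  \end{itemize}
\end{theorem}

Taking $a$ close to 1 in (a) gives the separation stated in the abstract.
The growth rate in (b) is close to the largest possible,
since the average of $S_N$ over the $\tau_n$ never exceeds $m^N$.

\begin{proof}[Proof of Theorem~\ref{thm:owf}]
  The key length $k:=\lceil m^{\epsilon/4}\rceil$ is eventually safe for every polynomial $T$.
  Apply Proposition~\ref{prop:large} with $L:=d/16$ for (a) and with $L:=k^2$ for (b),
  noting that $d>m/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
  We use $d$ \emph{data letters} and $4k$ \emph{key letters} $(b,i,v)$,
  where $b,v\in\{0,1\}$ and $i\in\{1,\dots,k\}$.
  Thus $m'=d+4k\le2d\le m$. Set
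  \[
    W:=L+k,\qquad\ell:=L\log d+\lfloor\log k!\rfloor.
  \]
  Block $j$ starts with the $L$ data letters spelled by the first $L\log d$ bits of $x_j$.
  It ends with the $k$ key letters
  \[
    \bigl(j\bmod2,\;i,\;s_j(i)\oplus s_{j-2}(i)\bigr),\qquad i=1,\dots,k,
  \]
  where $s_{-1}$ and $s_0$ stand for the zero string.
  The order of the indices $i$ is the permutation
  whose lexicographic number is given by the remaining bits of $x_j$.
  Since $s_j$ determines $s_{j-2}$, the block is a function of $y_j$, and \eqref{eq:injective} holds.

  From the end of block $j$ to the end of block $j+1$,
  the count of the letter $(j\bmod2,i,1)$ has parity $s_j(i)$.
  The conformity measure works as follows.
  It finds $n$ as the size of the bag,
  and flags nothing unless $n$ is a data position of some block $j$.
  If $j\ge3$, it reads $s_{j-1}$ from the parities and regenerates blocks $1,\dots,j-2$;
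  if $j\le2$, it regenerates nothing.
  It flags the data letters that occur more often in the bag than in the regenerated blocks.
  On data from $Q$ these are the data letters seen in blocks $j-1$ and $j$.
  There are at most $2L$ of them, and $z_n$ is among them.

  Consider the event that $\sigma_n(z)\le2n/d$
  for all data letters $z$ and all $n$ with $12d\ln N\le n\le JW$.
  If the $x_j$ were uniform and independent,
  $\sigma_n(z)$ would be binomial with mean at most $n/d$.
  By Chernoff's bound, each of these at most $N^2$ inequalities
  would fail with probability at most $e^{-n/(3d)}\le N^{-4}$.
  By ($*$), the event has $Q$-probability at least $1-2N^{-2}$.

  Set $\alpha_n:=4L/d$ at the data positions $n\ge12d\ln N$, and $\alpha_n:=1$ elsewhere.
  On the event above, each of these bets multiplies the capital by $d/(4L)$.
  Their number is at least
  \[
    JL-12d\ln N\ge N-Nk/L-L-12d\ln N,
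  \]
  which proves \eqref{eq:large-S}.

  For \eqref{eq:large-tilde}, use $k!\ge(k/e)^k$, $L\le d/4$, and $4\log N\le k$:
  \begin{align*}
    W\log m'-\ell+4\log N
    &\le L\log\Bigl(1+\frac{4k}d\Bigr)+k\log\frac{2ed}k+1+k\\
    &\le k\log\frac dk+6k\le4k\log\frac dk.
  \end{align*}
  It remains to apply Lemma~\ref{lem:natural} and $J\le N/L$.
\end{proof}

\begin{remark}
  The choice of betting functions hardly matters here.
  In Theorem~\ref{thm:owf}(b), all but $o(N)$ of the p-values are uniformly $o(1)$.
  So the capital also grows at least exponentially
  with the fixed betting function $3/2-p$ or $1/(2\sqrt p)$.
\end{remark}

\subsection{An example for small alphabets}

With few letters, each count has to hold many bits of the key.
In the second example the data consist of long runs.
The conformity measure always knows when the current run started,
whereas the natural gambler often cannot tell when it will end.

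\begin{proposition}\label{prop:small}
  Let $q\ge2$ be a power of 2 with $100q^2m\log(N+1)\le N$.
  Suppose that $k:=\lfloor m/8\rfloor\log q$ is at least $8\log N$ and is safe for $T$.
  There are an efficient plain conformal test martingale $S$ and an efficient alternative $Q$,
  not depending on $T$,
  such that every element-wise test of complexity at most $T$ has
  \[
    \Gamma\ge\frac{N\log q}{32q}
  \]
  with probability at least $1-3/N$ under $Q$.
\end{proposition}

The running times of $S$ and of the sampler for $Q$
are bounded by one polynomial in $N$, the same for all $m$ and $q$.

\begin{proof}[Proof of Proposition~\ref{prop:small}]
  Set $r:=\lfloor m/8\rfloor$, $\ell:=k$, and $W:=4rq$.
  We use $m'=8r$ letters $(b,i,\pm)$, where $b\in\{0,1\}$ and $i\in\{1,\dots,2r\}$.
  Read $y_j$ as $2r$ digits $y_j(i)\in\{0,\dots,q-1\}$,
  and let $y_{-1}$ and $y_0$ stand for the zero string.

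  Block $j$ uses the letters with $b=j\bmod2$.
  For $i=1,\dots,2r$ in turn, it contains $q+\delta$ copies of $(b,i,+)$
  followed by $q-\delta$ copies of $(b,i,-)$, where $\delta:=y_j(i)-y_{j-2}(i)$.
  Since $s_j$ determines $y_{j-2}$, condition \eqref{eq:injective} holds.
  From the end of block $j$ to the end of block $j+1$, the count of $(b,i,\pm)$ is
  \begin{equation}\label{eq:counts}
    \lceil j/2\rceil q\pm y_j(i).
  \end{equation}

  On data from $Q$, the bag $\sigma_n$ determines $z_n$ for every $n\le JW$.
  Indeed, its size gives the current $j$ and $i$, so only the sign is in question.
  If $j\ge3$, the counts of the letters not used in block $j$ give $y_{j-1}$,
  and hence $y_{j-2}=G(s_{j-1})$; if $j\le2$, then $y_{j-2}=0$.
  The sign is minus exactly when the count of $(b,i,-)$ exceeds
  its old value $\lceil(j-2)/2\rceil q-y_{j-2}(i)$.
  The conformity measure flags the letter found in this way.
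  (It flags nothing when $n>JW$ or when the digits it reads are out of range.)

  In block $j$ we have $n>(j-1)m'q/2$, so \eqref{eq:counts} gives
  \[
    \sigma_n(z_n)\le(j-1)q/2+2q\le n/m'+2q.
  \]
  For $n\le JW$, let $\alpha_n$ be $\min(1,1/m'+2q/n)$
  rounded up to a multiple of $2^{-\lceil\log N\rceil}$, and let $\alpha_n:=1$ afterwards.
  Every bet is won. For $n\le JW$,
  \[
    m'\alpha_n\le1+3qm/n\le(1+1/n)^{3qm},
  \]
  and so
  \[
    \log S_N\ge JW\log m'-3qm\log(N+1).
  \]
  By Lemma~\ref{lem:natural}, $\log\tilde S_N\le JW\log m'-Jk/2$
  with probability at least $1-3/N$.
  Since $J\ge N/(8rq)$, we then have
  \[
    \Gamma\ge\frac{N\log q}{16q}-3qm\log(N+1)
    \ge\frac{N\log q}{16q}-\frac{3N}{100q}
    \ge\frac{N\log q}{32q}.
    \qedhere
  \]
\end{proof}

\section{Element-wise testing works given enough time}
\label{sec:upper}

\subsection{Forecasting by backward simulation}

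The next theorem applies to every conformal test martingale and every data sequence.
Its parameter $L$ is the number of steps that the forecaster looks ahead.

\begin{theorem}\label{thm:upper}
  Let $S$ be a conformal test martingale, $L\in\{1,\dots,N\}$, and $B:=\binom{L+m}{m}$.
  There is a randomized forecaster whose test \eqref{eq:simple} satisfies
  \begin{equation}\label{eq:upper}
    \E\bigl(S_n/\tilde S_n\bigr)\le B^{\lceil n/L\rceil}
  \end{equation}
  for every data sequence and every $n\le N$,
  the expectation being over the random numbers.
  Each forecast uses $O(m^2LB)$ evaluations of $A$ and draws from the betting functions.
  If $S$ is efficient, the running time of the forecaster and the complexity of the test
  are at most $BN^{O(1)}$.
\end{theorem}

By Markov's inequality, \eqref{eq:upper} implies that, with probability at least $1-1/N$,
\begin{equation}\label{eq:gap}
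  \Gamma\le\lceil N/L\rceil\log B+\log N.
\end{equation}
The number $B$ counts the bags of size at most $L$,
and it can be far smaller than the number $m^L$ of continuations of the data.
The forecaster guesses a future bag, draws the future p-values that $S$ is betting on,
and runs the data backwards to the present.
To turn the outcomes into a forecast we use a standard property of Laplace's rule of succession.

\begin{lemma}\label{lem:laplace}
  Suppose that each of $M$ independent trials outputs $z\in\Z$ with probability $\pi_z$
  and fails with probability $1-\pi$, where $\pi:=\sum_z\pi_z$.
  Let $X_z$ be the number of outputs $z$, and set $\phi(z):=(X_z+1)/\sum_y(X_y+1)$.
  Then $\E(\pi_z/\phi(z))\le\pi+m/M$ for every $z$.
\end{lemma}

\begin{proof}
  Let $\pi_z>0$.
  The identity $\binom Mi/(i+1)=\binom{M+1}{i+1}/(M+1)$ gives
  $\E(1/(X_z+1))\le1/((M+1)\pi_z)$.
  For $y\ne z$, write $X_y$ as a sum of $M$ indicators
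  and apply the same bound to the other $M-1$ trials;
  this gives $\E(X_y/(X_z+1))\le\pi_y/\pi_z$.
  Now take expectations in $1/\phi(z)=1+\sum_{y\ne z}(X_y+1)/(X_z+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
  Define a function of $z_1,\tau_1,\dots,z_i,\tau_i$ by
  \[
    g_i:=f_i(p_i\mid p_1,\dots,p_{i-1})\,\frac{\sigma_i(z_i)}{i}.
  \]
  The product $\prod_{i\le n}\sigma_i(z_i)/i$
  is the reciprocal of the number of distinct orderings of $\sigma_n$.
  These orderings are equally likely under every $\theta$,
  so the product is at least $\max_\theta\theta(z_1)\cdots\theta(z_n)$.
  Therefore
  \begin{equation}\label{eq:R}
    \frac{S_n}{\tilde S_n}\le R_n:=\prod_{i=1}^n\frac{g_i}{\phi_i(z_i)}.
  \end{equation}

  Split time into stages $(n_0,n_1]$, where $n_0$ is a multiple of $L$ and $n_1:=\min(n_0+L,N)$.
  Fix a stage. For $n_0\le n\le n_1$ set
  \[
    V_n:=1+\sum_{v=n+1}^{n_1}\;\sum_{z_{n+1},\dots,z_v}
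    \int g_{n+1}\cdots g_v\d\tau_{n+1}\cdots\d\tau_v,
  \]
  which is a function of the history up to time $n$.
  For $n>n_0$, let $u_n(z)$ be the value of $\int g_nV_n\d\tau_n$ at $z_n=z$. Then
  \begin{equation}\label{eq:recursion}
    V_{n-1}=1+\sum_zu_n(z).
  \end{equation}

  Before seeing $z_n$, where $n_0<n\le n_1$, the forecaster can perform the following trial.
  \begin{enumerate}
  \item
    Choose $\beta$ uniformly among the $B$ bags of size at most $L$, and set $v:=n-1+|\beta|$.
    Fail unless $n\le v\le n_1$.
  \item
    Draw $p'_n,\dots,p'_v$ successively from the betting functions,
    as a continuation of the actual $p_1,\dots,p_{n-1}$.
  \item
    Set $\sigma'_v:=\sigma_{n-1}+\beta$.
    For $i=v,v-1,\dots,n$, sort the $i$ elements of $\sigma'_i$
    by increasing $A(\sigma'_i,\cdot)$, breaking ties uniformly at random.
    Let $z'_i$ be the element in position $\lfloor ip'_i\rfloor+1$,
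    and remove it to obtain $\sigma'_{i-1}$.
  \item
    If $\sigma'_{n-1}=\sigma_{n-1}$, output $z'_n$. Otherwise fail.
  \end{enumerate}
  Consider any continuation $z_n,\dots,z_v$ of the data with $n\le v\le n_1$,
  and let $\sigma_i,\lambda_i,\mu_i$ refer to it.
  The trial succeeds with this word exactly when $\beta$ is its bag
  and step~3 removes $z_i$ for each $i$.
  The removal of $z_i$ requires $ip'_i\in[\lambda_i,\lambda_i+\mu_i)$,
  and then has probability $\sigma_i(z_i)/\mu_i$.
  So the probability of succeeding with this word is
  \[
    \frac1B\int\prod_{i=n}^v
    f_i(p'_i\mid\cdots)\,
    \mathbf 1_{\{\lambda_i\le ip'_i<\lambda_i+\mu_i\}}
    \frac{\sigma_i(z_i)}{\mu_i}\d p'_i
    =\frac1B\int g_n\cdots g_v\d\tau_n\cdots\d\tau_v,
  \]
  by the substitution $p'_i=(\lambda_i+\tau_i\mu_i)/i$.
  Summing over the words, we find that the trial outputs $z$ with probability $u_n(z)/B$.
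  It fails when $\beta$ is empty, so \eqref{eq:recursion} also gives
  \begin{equation}\label{eq:V}
    V_{n-1}\le B.
  \end{equation}

  The forecaster performs $M:=mB$ independent trials and forms $\phi_n$ as in Lemma~\ref{lem:laplace}.
  Now fix the data, and let $\E_{n-1}$ be the expectation
  given the random numbers of the first $n-1$ steps.
  Since $\tau_n$ is independent of the trials, the lemma and \eqref{eq:recursion} give
  \[
    \E_{n-1}\frac{g_nV_n}{\phi_n(z_n)}
    =\E_{n-1}\frac{u_n(z_n)}{\phi_n(z_n)}
    \le\sum_zu_n(z)+\frac{mB}M=V_{n-1}.
  \]
  Thus $R_nV_n$ is a supermartingale within the stage.
  Using $V_n\ge1$ and \eqref{eq:V}, we obtain
  $\E R_n\le\E(R_{n_0}V_{n_0})\le B\,\E R_{n_0}$.
  Induction over the stages and \eqref{eq:R} prove \eqref{eq:upper}.

  Each trial uses at most $L$ draws and $mL$ evaluations of $A$.
  If $S$ is efficient, the forecaster needs only the first $D$ digits of the p-values
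  and the integers $\lfloor ip'_i\rfloor$.
  So every uniform random number $\upsilon$, including $\tau_n$,
  enters only through integers $\lfloor K\upsilon\rfloor$
  with $K\le K_{\max}=2^{N^{O(1)}}$, and the running time is $BN^{O(1)}$.
  These integers do not change if $\upsilon$ is replaced
  by the largest fraction not exceeding it whose denominator is at most $K_{\max}$.
  Hence, for any fixed random numbers, the forecaster is a circuit of size $BN^{O(1)}$.
  Its forecasts are rationals of polynomial length, which gives the bound on complexity.
\end{proof}

\subsection{A world without one-way functions}

A cryptographic assumption cannot be avoided in Theorem~\ref{thm:owf}.
The following proposition adapts the converse of \citet{NPSS:2024} to our setting.
A function is \emph{infinitely-often one-way} if it is hard for polynomial-size circuits to invert
on infinitely many input lengths, rather than on all large ones.

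\begin{proposition}\label{prop:converse}
  Suppose that there are no infinitely-often one-way functions.
  For every efficient alternative $Q$ there is a simple element-wise test of polynomial complexity
  such that, for every conformal test martingale,
  $\Gamma\le(m+2)\log(N+1)$ with high probability under $Q$.
\end{proposition}

\begin{proof}
  We use the theorem of \citet{IL:1989}.
  Under our supposition, for every polynomial-time function $F$ and every $c$
  there are polynomial-size randomized circuits $I$ such that,
  for a uniform string $\xi$ of any sufficiently large length,
  the pairs $(\xi,F(\xi))$ and $(I(F(\xi)),F(\xi))$ are within $|\xi|^{-c}$ in total variation.

  Changing $Q$ by at most $2^{-N}$ in total variation, we may assume that its sampler uses fair coins.
  Let $F$ take the parameters of the sampler, an index $n$, and the coins,
  and return the parameters, $n$, and $z_1,\dots,z_{n-1}$.
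  The parameters and $n$ occupy $O(\log N)$ bits,
  so conditioning on them increases the error of $I$ by a polynomial factor only.
  By applying $I$ and rerunning the sampler,
  we can therefore draw from $Q(\cdot\mid z_1,\dots,z_{n-1})$
  with a total variation error whose $Q$-expectation is at most $N^{-4}$.
  Form $\phi_n$ from $M:=mN$ such draws, as in Lemma~\ref{lem:laplace}.
  There are at most $N^3$ draws in all,
  so we may treat them as exact, at the cost of an event of probability $1/N$.

  Writing $z$ for the whole data sequence, we have, by \eqref{eq:R},
  \[
    \frac{S_N}{\tilde S_N}
    \le\frac{g_1\cdots g_N}{Q(z)}\cdot
    \prod_{n=1}^N\frac{Q(z_n\mid z_1,\dots,z_{n-1})}{\phi_n(z_n)}.
  \]
  By \eqref{eq:V} with $L=N$ and $n=1$,
  the first factor has expectation at most $\binom{N+m}m\le(N+1)^m$.
  By Lemma~\ref{lem:laplace}, the second has expectation at most $(1+1/N)^N\le e$.
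  Markov's inequality bounds them by $N(N+1)^m$ and $N$, respectively, with high probability.
\end{proof}

\section{The trade-off between time and capital}
\label{sec:tradeoff}

We can now compare the two sides.
For large alphabets they agree to first order.

\begin{theorem}\label{thm:large}
  Suppose that $T\ge N$, $m=o(N/\log N)$, and $\rho:=m/\log T\to\infty$.
  \begin{itemize}
  \item[\textup{(a)}]
    For every efficient conformal test martingale
    there is a simple element-wise test of complexity $T^{O(1)}$ such that,
    on every data sequence, $\Gamma\le(1+o(1))N\log\rho$ with high probability.
  \item[\textup{(b)}]
    Assume \textup{(E)}.
    There are an efficient conformal test martingale $S$ and an efficient alternative
    under which, for every element-wise test of complexity $T^{O(1)}$, with high probability,
    \[
      \log S_N\ge(1-o(1))N\log\rho
      \quad\text{and}\quad
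      \log\tilde S_N\le o(N).
    \]
  \end{itemize}
\end{theorem}

\begin{proof}
  Put $t:=\log T$, so that $\log\rho\le\log N\le t$.
  For (a), apply Theorem~\ref{thm:upper} with $L:=\lceil t/\log\rho\rceil\le2t/\log\rho$.
  Since $m/L\le\rho\log\rho$,
  \[
    \log B\le L\log\bigl(e(1+m/L)\bigr)\le(1+o(1))L\log\rho=O(t).
  \]
  As $L=o(N)$, the claim follows from \eqref{eq:gap}.

  For (b), apply Proposition~\ref{prop:large}
  with $k:=\lceil t\log\rho\rceil$ and $L:=k\lceil\log^2\rho\rceil$.
  We have $H(k)\ge T^{\gamma\log\rho}$, so $k$ is eventually safe for every fixed power of $T$.
  Also $k/\log N\to\infty$, $k/L\to0$, and $d/L$ is of order $\rho/\log^3\rho$.
  So the conditions of the proposition hold eventually, and \eqref{eq:large-S} gives the first inequality.
  The right-hand side of \eqref{eq:large-tilde} is at most $4N/\log\rho$.
\end{proof}

For small alphabets they agree up to constant factors in the gap and in the exponent of the time.

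\begin{theorem}\label{thm:small}
  Let $q\ge2$ be a power of 2, and let $q,m\le N^{1/4}$.
  \begin{itemize}
  \item[\textup{(a)}]
    For every efficient conformal test martingale
    there is a simple element-wise test of complexity $q^{4m}N^{O(1)}$ such that,
    on every data sequence, $\Gamma\le9N(\log q)/q$ with high probability.
  \item[\textup{(b)}]
    Assume \textup{(E)}.
    There are constants $c,C'>0$ with the following property.
    If $q^m\ge N^{C'}$, there are an efficient conformal test martingale and an efficient alternative
    under which every element-wise test of complexity at most $q^{cm}$
    has $\Gamma\ge N(\log q)/(32q)$ with high probability.
  \end{itemize}
\end{theorem}

\begin{proof}
  For (a), take $L:=qm$ in Theorem~\ref{thm:upper}.
  Then $B\le(e(q+1))^m\le q^{4m}$,
  and \eqref{eq:gap} gives $\Gamma\le8N(\log q)/q+\log N$.

  For (b), take $c:=\gamma/32$ and $C':=\max(128,32C/\gamma)$.
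  The assumptions force $m\ge8$.
  So in Proposition~\ref{prop:small} we have $k\ge(m\log q)/16\ge8\log N$ and
  $H(k)\ge q^{2cm}\ge q^{cm}N^C$.
  Its other conditions hold for large $N$ because $q,m\le N^{1/4}$.
\end{proof}

The case $T=N$ of Theorem~\ref{thm:large} is the last row of the table in the introduction.
These are the other rows.

\begin{corollary}
  In \textup{(a)} and \textup{(b)}, let $S$ be any efficient conformal test martingale.
  All bounds on $\Gamma$ hold with high probability.
  \begin{itemize}
  \item[\textup{(a)}]
    If $m=O(\log N)$ and $\epsilon>0$, some simple element-wise test of polynomial complexity
    has $\Gamma\le\epsilon N$ on every data sequence.
  \item[\textup{(b)}]
    If $m$ is fixed, some simple element-wise test of complexity $N^{m+O(1)}$
    has $\Gamma\le(m+1)\log(N+1)$ on every data sequence.
  \item[\textup{(c)}]
    Assume \textup{(E)}, let $c$ and $C'$ be as in Theorem~\ref{thm:small}, and fix $m\ge5C'$.
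    There are an efficient conformal test martingale and an efficient alternative,
    whose running times have exponents independent of $m$,
    for which every element-wise test of complexity at most $N^{cm/5}$ has $\Gamma\ge N^{3/4}$.
  \end{itemize}
\end{corollary}

\begin{proof}
  For (a), take a large constant $q$ in Theorem~\ref{thm:small}(a).
  For (b), take $L:=N$ in \eqref{eq:gap}.
  For (c), let $q$ in Theorem~\ref{thm:small}(b) be the largest power of 2 not exceeding $N^{1/4}$,
  so that eventually $q\ge N^{1/5}$ and $\log q\ge32$.
\end{proof}

\begin{remark}
  The proofs of the lower bounds remain valid when all algorithms and circuits have access to an oracle.
  Assumption (E) holds relative to a random permutation oracle,
  which is exponentially hard for circuits to invert \citep{GT:2000,GL:1989}.
  So the lower bounds need no assumption for methods that use the conformity measure
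  only as a subroutine, as the forecaster of Theorem~\ref{thm:upper} does.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The following questions remain open.
\begin{itemize}
\item
  For a large fixed alphabet, assuming (E),
  the exponent of the time needed lies between $cm/5$ and $m+O(1)$.
  What is the right constant for methods that use the conformity measure as a subroutine?
\item
  Our conformity measures were built for the purpose.
  Is there a large gap for any of those used in practice, such as nearest neighbours?
\item
  Our examples depend on the horizon.
  Is there a single efficient conformal test martingale for an infinite horizon
  with the same behaviour?
\item
  What replaces the number $B$ of bags
  for online compression models with continuous summaries, such as the Gaussian ones?
\end{itemize}

Our lower bounds concern the capital of gamblers who have to compute their own martingales,
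which includes every test of the form \eqref{eq:simple} with an efficient forecaster.
They do not say that rejecting at a fixed level is hard,
or that natural e-processes are hard to compute.
Within this scope, forgetting keeps its value at a fixed horizon.
Assuming (E), once the alphabet is much larger than $\log N$,
a conformal gambler can have exponential growth
that no polynomial-time element-wise test can reproduce.

\end{document}
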